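# On the Identifiability of Poisson Branching Structural Causal Model from One Bit per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Event counts are often stored only as flags, such as present/absent or high/low, and the cut point behind a flag may be unknown. Existing identifiability results for the Poisson Branching Structural Causal Model (PB-SCM) need exact counts. We ask what remains identifiable when every count is reduced to one bit at an unknown threshold. The bits need not satisfy the Markov property of the causal graph. Nevertheless, we prove that for every graph, every choice of thresholds, and almost every parameter value, they identify the graph exactly as well as the counts do. This includes directions that conditional independence cannot reveal. The bits also identify the thresholds and the joint distribution of the unobserved counts, apart from an explicit set of vertices of degree at most one, which cannot be made smaller. The proof writes each orthant probability as a local probability generating function times a rational function, and separates the two factors using Ax's theorem on functional transcendence. For presence/absence data, we give closed-form recovery formulas and an explicit genericity condition.

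## 1 Introduction

Many causal systems are made of events that trigger other events. The PB-SCM (Qiao et al. [2024]) describes their counts through binomial thinning and Poisson noise. Xiang et al. [2024] derived its probability generating function (PGF). They showed that *local* PGFs, obtained by setting some arguments to zero, reveal the skeleton and all colliders, including those inside triangles.

What is recorded is often much coarser than a count. A field survey notes whether a species was present. A monitoring system raises a flag when the number of errors passes a limit, and the analyst may never be told the limit. This leads to our question:

*If each variable of a PB-SCM is observed only through one bit, cut at an unknown threshold, how much of the model is identifiable?*

There are reasons to expect a heavy loss. Conditioning on a flag does not fix the count behind it, so conditional independences disappear. The evidence that orients a triangle is one event reaching the same variable twice, and a presence flag cannot distinguish once from twice. If the thresholds are positive, even the zero events that define the local PGF are unobserved.

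We show that, for almost all parameters, no information about the graph is lost. Our results are as follows. 1) For presence/absence data, we recover the skeleton and the unshielded colliders at all parameter values, and the whole count distribution under explicit inequalities (Theorem 2). 2) For unknown thresholds, we prove that the bits generically identify the same class of graphs as the counts. The competing explanation may have any graph, any thresholds, and non-generic parameters (Theorem 3). 3) We determine exactly which thresholds and counts are generically identifiable, and give a consistent estimator (Theorem 4 and Proposition 2).

## 2 Related work

For the PB-SCM, Qiao et al. [2024] identify directions from cumulants, Xiang et al. [2024] use local PGFs, and Qiao et al. [2026] treat local three-variable structures under latent confounding. Gao et al. [2026] identify the entire graph when the thinning is Poisson or the noise is non-Poisson. Other count models are identified through overdispersion (Park and Raskutti [2015]) or discrete scores (Song et al. [2026]). All of these works observe the counts.

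For discretized data, the usual approach assumes an underlying Gaussian vector and recovers at most a Markov equivalence class (Cui et al. [2016], Luo et al. [2021]). Ordinal causal discovery (Ni and Mallick [2022]) goes beyond that class, but places the causal mechanism on the recorded categories and needs more than two levels. In ecology, abundance is estimated from repeated presence/absence surveys (Royle and Nichols [2003]). We know of no earlier identifiability result for a thresholded PB-SCM.

We build on the closed form and the local PGF of Xiang et al. [2024]. Inverting the logarithms of void probabilities is a classical device for random sets (Matheron [1975]). Our edge-reversal argument follows Chickering [1995]. Using the theorem of Ax [1971] to constrain unexpectedly large intersections is an established idea in transcendence theory (Zilber [2002]).

## 3 Thresholded Poisson Branching Structural Causal Model

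This section defines the model and collects the known results that we use.

### 3.1 Problem Formulation

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, with parent sets $Pa(i)$ and child sets $Ch(i)$. The degree of a vertex is its number of neighbors, and a sink is a vertex without children.

**Definition 1** (Thresholded PB-SCM). *The counts $\mathbf X$ and the bits $\mathbf Y$ are generated by*

$$X_j=\sum_{i\in Pa(j)}\alpha_{ij}\circ X_i+\epsilon_j,\qquad Y_j=\mathbb 1\{X_j>t_j\}. \tag{1}$$

*Here $\epsilon_j\sim\mathrm{Pois}(\mu_j)$ with $\mu_j>0$, and $\alpha_{ij}\circ X_i$ is a sum of $X_i$ Bernoulli variables with mean $\alpha_{ij}\in(0,1)$. All noises and Bernoulli variables are independent. The thresholds $t_j$ are nonnegative integers.*

Earlier definitions also allow $\alpha_{ij}=1$. We exclude this boundary value from all models considered. The case $t=0$ is *presence/absence data*.

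A *wedge* $i-j-k$ consists of a vertex $j$ and two distinct neighbors of $j$. It is a *collider* if $i\to j\leftarrow k$, and *open* otherwise. It is *unshielded* if $i$ and $k$ are non-adjacent. We write $G\sim G'$ if the two DAGs have the same skeleton and the same colliders, shielded or not. This relation is finer than Markov equivalence.

**Goal.** From the distribution of $\mathbf Y$ alone, identify $G$, the thresholds $t$, and the distribution of $\mathbf X$.

### 3.2 Preliminary

Let $\Phi(\mathbf z)=\mathbb E\prod_i z_i^{X_i}$. Theorems 1 and 2 of Xiang et al. [2024] give

$$\log\Phi(\mathbf z)=\sum_i\mu_i(T_i-1),\qquad T_i=z_i\prod_{j\in Ch(i)}(1-\alpha_{ij}+\alpha_{ij}T_j).$$

The local PGF of $L\subseteq V$ is obtained by setting $z_i=0$ for $i\notin L$. We also need the functional version of Schanuel's conjecture.

**Ax's theorem** (Ax [1971], Theorem 3). *Let $F$ be a field of characteristic zero with derivations $D_1,\dots,D_n$, whose common kernel is $C$. Let $y_1,\dots,y_r$ and $e_1,\dots,e_r$ be nonzero elements of $F$ with $D_pe_q=e_qD_py_q$ for all $p,q$. If the $y_q$ are linearly independent over $\mathbb Q$ modulo $C$, then*

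$$\operatorname{trdeg}_C C(y_1,\dots,y_r,e_1,\dots,e_r)\ge r+\operatorname{rank}(D_py_q).$$

## 4 Structure Learning of PB-SCM from Thresholded Counts

We first express the distribution of the bits through local PGFs. We then treat presence/absence data, and finally unknown thresholds. Proofs are in the appendix.

### 4.1 Motivating Example

In the chain $X_1\to X_2\to X_3$, the event $Y_2=1$ leaves $X_2$ random. The conditional means of $Y_1$ and $Y_3$ both increase with $X_2$. Hence $Y_1$ and $Y_3$ are dependent given $Y_2$, and conditional independence tests report a false edge.

The information survives in another form. For a single Poisson variable,

$$P(X\le t)=e^{-\mu}\left(1+\mu+\dots+\mu^t/t!\right).$$

The exponential factor is $P(X=0)$, whatever the threshold. If all parameters were rational, the product would determine both factors, because $e^x$ is irrational for rational $x\ne0$. For real parameters this argument fails, and one isolated bit says nothing about its threshold. We will see that a functional version of the argument succeeds when several variables interact.

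### 4.2 Closed Form of the Distribution of the Bits

It helps to choose parameters that do not depend on edge directions. Put $q_i=\prod_{j\in Ch(i)}(1-\alpha_{ij})$ and

$$\nu_i=\mu_iq_i,\qquad w_{ij}=w_{ji}=\frac{\nu_i\alpha_{ij}q_j}{1-\alpha_{ij}}\quad\text{for } i\to j .$$

Set $w_{ij}=0$ for non-adjacent pairs. The map to $\theta=(\nu,w)$ is a diffeomorphism onto the positive orthant $\Theta_G$, which has one coordinate per vertex and per edge. Its inverse is computed from the sinks upward by $\alpha_{ij}=w_{ij}/(w_{ij}+\nu_iq_j)$ and $\mu_i=\nu_i/q_i$. With $U_i=T_i/q_i$, we get $\log\Phi=K_\theta(\mathbf z)-K_\theta(\mathbf 1)$, where

$$K_\theta=\sum_i\nu_iU_i,\qquad U_i=z_i\prod_{j\in Ch(i)}\Big(1+\frac{w_{ij}}{\nu_i}U_j\Big). \tag{2}$$

The following statement is our benchmark. Its graphical "only if" part is due to Xiang et al. [2024].

**Proposition 1** (What the counts identify). *The models $(G,\theta)$ and $(G',\theta')$ have the same count distribution if and only if $G\sim G'$ and $\theta=\theta'$.*

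For nonempty $L\subseteq V$, let $f_L$ be the sum of the coefficients of those monomials of $K_\theta$ whose set of variables is exactly $L$. The distribution of $\mathbf Y$ is equivalent to the list of orthant probabilities $H_S=P(Y_i=0\text{ for all }i\in S)$, $S\subseteq V$.

**Theorem 1** (Closed form). *We have $H_S=e^{-\Lambda_S}Q_S$, where*

$$\Lambda_S=\sum_{L\cap S\ne\emptyset}f_L,\qquad Q_S=\sum_{0\le x\le t_S}[\mathbf z_S^x]\exp\{K_\theta(\mathbf z_S,\mathbf 1)-K_\theta(\mathbf 0_S,\mathbf 1)\}. \tag{3}$$

*Both are polynomials in the $w_{ij}$, $\nu_i$ and $1/\nu_i$. Moreover,*

$$f_L=-\sum_{B\subseteq L}(-1)^{|L\setminus B|}\Lambda_{V\setminus B}, \tag{4}$$

*with $f_{\{i\}}=\nu_i$, $f_{\{i,j\}}=w_{ij}$, and*

$$f_{\{i,j,k\}}=\begin{cases}w_{ij}w_{jk}/\nu_j&\text{for an unshielded open wedge }i-j-k,\\ w_{ij}\big[(1+w_{ik}/\nu_i)(1+w_{jk}/\nu_j)-1\big]&\text{for a triangle with sink }k,\\ 0&\text{for a triple of any other type.}\end{cases} \tag{5}$$

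The factor $e^{-\Lambda_S}$ is the local PGF of $V\setminus S$ evaluated at one. The thresholds enter only through $Q_S$.

### 4.3 Presence/Absence Data

If $t=0$, then $Q_S=1$, and (4) computes every $f_L$ from the bits. Assign to each edge the number

$$\chi_{ij}=\nu_i+\nu_j+\nu_i\nu_j/w_{ij}.$$

**Theorem 2** (Identifiability from presence/absence). *Among models with $t=0$, the distribution of $\mathbf Y$ determines $\theta$, the skeleton, and the unshielded colliders at every parameter value. In each triangle, it determines the value of $\chi$ on the edge opposite the sink. It therefore determines the distribution of $\mathbf X$, and $G$ up to $\sim$, whenever*

$$\chi_{ij}\notin\{\chi_{ik},\chi_{jk}\}\quad\text{for every triangle }\{i,j,k\}\text{ with sink }k. \tag{6}$$

*If $G$ is a single triangle, condition (6) is also necessary.*

Thus a triangle can be oriented without ever seeing a count of two.

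### 4.4 Identifiability under Unknown Thresholds

A *competitor* of $(G,t,\theta)$ is any thresholded PB-SCM $(G',t',\theta')$ on $V$ with the same distribution of $\mathbf Y$. Its graph may be denser than $G$, and its thresholds may be arbitrarily large.

**Theorem 3** (Identifiability of the graph). *For every DAG $G$ and every $t$, there is a Lebesgue null set $\mathcal N\subset\Theta_G$ such that, for $\theta\notin\mathcal N$, every competitor of $(G,t,\theta)$ satisfies $G'\sim G$.*

By Proposition 1, the exact counts can do no better. By Theorem 2, the null set cannot be removed in general.

Recovering the thresholds requires a small amount of connectivity.

**Definition 2** (Loose vertex). *A vertex is loose if its connected component has at most two vertices, or if its only neighbor is a sink $j$ with $t_j=0$. Let $W$ be the set of vertices that are not loose.*

**Theorem 4** (Identifiability of thresholds and counts).

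*(a) For $\theta\notin\mathcal N$, every competitor has $t'_i=t_i$ for all $i\in W$, and gives $\mathbf X_W$ the same joint distribution. If $W=V$, then $t'=t$ and $\theta'=\theta$.*

*(b) If $i$ is loose, then on a nonempty open subset of $\Theta_G$ there is a competitor with a different threshold at $i$ and a different mean of $X_i$.*

For example, $W=V$ if every vertex has at least two neighbors. The same holds if $G$ is connected, $d\ge3$, and all thresholds are positive. In these cases one bit per variable generically determines the entire count distribution. Ordinal data with several unknown cut points are covered by merging levels into two. The remaining cut points of a vertex in $W$ then follow from its distribution function.

The idea of the proof is as follows. Outside a null set, any competitor extends to an analytic family $\theta'=\varphi(\theta)$. Along this family, $e^{\Lambda'_S-\Lambda_S}=Q'_S/Q_S$. By (4), the displacement $\theta'-\theta$ is a linear function of these same exponents. So the exponentials are rational functions of $\theta$ and of their own exponents, which is the extreme case of Ax's theorem. It follows that rational identities along the family remain true when the displacement is frozen and $\theta$ varies freely. The poles of (5) then reveal the graph, and the poles of a three-way interaction reveal the thresholds.

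### 4.5 Learning the Model from Samples

For presence/absence data, empirical frequencies can be inserted into (4). For unknown thresholds we use a minimum-distance search. Fix an enumeration $(G_n,t^{(n)},k_n)$ of all triples consisting of a DAG, a threshold vector, and an integer $k_n\ge2$.

---

**Algorithm 1:** Causal discovery from thresholded counts

**Input:** $N$ independent samples of $\mathbf Y$.

1. Compute the empirical orthant probabilities $\hat H$.
2. For $n=1,\dots,N$, minimize $\|H(G_n,t^{(n)},\theta')-\hat H\|$ over those $\theta'\in\Theta_{G_n}$ whose coordinates lie in $[1/k_n,k_n]$.
3. Return the first fitted model with distance at most $N^{-1/3}$. Abstain if there is none.

---

**Proposition 2** (Consistency). *For almost every $\theta$, the following holds almost surely for all large $N$: the output satisfies $\hat G\sim G$ and $\hat t_W=t_W$. If $W=V$, then also $\hat\theta-\theta=O_P(N^{-1/2})$.*

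The algorithm needs no bound on the thresholds. We do not claim that it is computationally efficient.

## 5 Case Study

We illustrate the results by exact calculation.

**Orienting a triangle.** Take $1\to2\to3$ and $1\to3$, with $t=0$, all $\alpha_{ij}=1/2$, and all $\mu_i=1$. The bits give $\nu=(1/4,1/2,1)$, $(w_{12},w_{13},w_{23})=(1/8,1/4,1/2)$, and $f_{\{1,2,3\}}=3/8$. For sinks $1$, $2$ and $3$, formula (5) predicts $9/32$, $5/16$ and $3/8$. The sink is therefore identified.

**An exceptional point.** On the same graph, take $t=0$, $\mu=(6,2,1)$, $\alpha_{12}=2/3$, and $\alpha_{13}=\alpha_{23}=1/2$. Every coordinate of $\theta$ equals one. The three bits are exchangeable, although the counts have means $(6,6,7)$.

**The effect of one threshold.** In $1\to3\leftarrow2$ with $t_3=0$, both causes are loose. If $t_3=1$ instead, all three thresholds and all five parameters are generically identifiable.

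## 6 Conclusion

Reducing every variable of a PB-SCM to one bit at an unknown threshold generically preserves all the graphical information in the counts. Away from loose vertices, it also preserves the thresholds and the count distribution. The local PGF remains decisive even when the zero events that define it are never recorded.

The exceptional set is explicit only when the thresholds are known to be zero, and we give no finite-sample bound. Misclassified bits, hidden confounders, and thinning probabilities equal to one are not covered.

# Appendix

## A Proof of the Closed Form and Its Consequences

### A.1 Proof of Theorem 1

The PGF of $\mathbf X_S$ is $\exp\{K_\theta(\mathbf z_S,\mathbf 1)-K_\theta(\mathbf 1)\}$, and its constant term is $e^{-\Lambda_S}$. Factoring this out and summing the coefficients with $x\le t_S$ gives (3). The exponent in $Q_S$ has no constant term, so $Q_S$ is a polynomial in the coefficients of $K_\theta$. By (2), these are polynomials in the $w_{ij}$, $\nu_i$ and $1/\nu_i$.

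Since $\sum_{\emptyset\ne L\subseteq B}f_L=K_\theta(\mathbf 1)-\Lambda_{V\setminus B}$, Möbius inversion gives (4).

Setting $z_l=0$ for $l\notin L$ turns (2) into the same recursion on the induced subgraph, with the same $\nu$ and $w$. For $|L|=1$ and $|L|=2$, the terms with variable set $L$ are thus $\nu_iz_i$ and $w_{ij}z_iz_j$. For an unshielded open wedge $i-j-k$ and for a triangle with sink $k$, they are respectively

$$\frac{w_{ij}w_{jk}}{\nu_j}z_iz_jz_k\qquad\text{and}\qquad w_{ij}z_iz_j\Big[\Big(1+\frac{w_{ik}z_k}{\nu_i}\Big)\Big(1+\frac{w_{jk}z_k}{\nu_j}\Big)-1\Big]. \tag{A.1}$$

In any other triple, no vertex reaches both others within the triple, so there is no such term. This proves (5). $\square$

### A.2 Proof of Proposition 1

**Only if part.** The count distribution determines $K_\theta$, because $K_\theta(\mathbf 0)=0$. The coefficients of $z_i$ and $z_iz_j$ give $\theta$ and the skeleton. By (A.1), an unshielded wedge is open exactly when $z_iz_jz_k$ occurs. A triangle has sink $k$ exactly when $z_iz_jz_k^2$ occurs.

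**If part.** Suppose $G\sim G'$ and $G\ne G'$. Among the edges $i\to j$ of $G$ that are reversed in $G'$, choose one with $i$ earliest in a topological order of $G$. The vertex $j$ has no other parent in $G$, since such a parent would give a collider absent from $G'$. The vertex $i$ has no parent $k$ in $G$. Otherwise $k\to i$ would also lie in $G'$, and $k\to i\leftarrow j$ would be a collider of $G'$ only.

Reversing $i\to j$ therefore preserves acyclicity and all colliders. It leaves $U_l$ unchanged for $l\notin\{i,j\}$. For $l\in\{i,j\}$, put $B_l=z_l\prod_{k\in Ch(l)\setminus\{i,j\}}(1+w_{lk}U_k/\nu_l)$. In both orientations,

$$\nu_iU_i+\nu_jU_j=\nu_iB_i+\nu_jB_j+w_{ij}B_iB_j.$$

So $K_\theta$ is unchanged. Induction on the number of reversed edges finishes the proof. $\square$

### A.3 Proof of Theorem 2

Here $\Lambda_S=-\log H_S$. By (3) and (4), the distribution of $\mathbf Y$ is equivalent to the family $(f_L)$. Theorem 1 then gives $\theta$, the skeleton, and the unshielded colliders. For a triangle with sink $k$, rearranging (5) gives

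$$f_{\{i,j,k\}}=\frac{w_{ij}w_{ik}}{\nu_i}+\frac{w_{ij}w_{jk}}{\nu_j}+\frac{w_{ik}w_{jk}}{\nu_k}+\frac{w_{ij}w_{ik}w_{jk}}{\nu_i\nu_j\nu_k}\,(\nu_i+\nu_j+\nu_k-\chi_{ij}).$$

Apart from $\chi_{ij}$, the right side is symmetric in the three vertices and already known. Hence $\chi_{ij}$ is determined. Under (6) this locates every sink, and Proposition 1 applies.

Suppose $G$ is a single triangle and, say, $\chi_{ij}=\chi_{ik}$. A triangle with sink $j$ and the same $\theta$ has the same $f_L$ for all $L$. It is not equivalent to $G$, and its count distribution differs by Proposition 1. $\square$

## B Proof of Identifiability

Primes refer to the competitor. We place $\theta$ and $\theta'$ in one space by assigning zero weight to non-edges. A function attached to a graph ignores the coordinates of its non-edges. An identity "in $\theta$" treats the vertex and edge coordinates of $G$ as free real variables, with denominators cleared where necessary.

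### B.1 Freezing the Displacement

**Lemma 1.** *There is a null set $\mathcal N\subset\Theta_G$ with the following property. Let $\theta_0\notin\mathcal N$, and let $(G',t',\theta_0')$ be a competitor of $(G,t,\theta_0)$. Then there are a connected open neighborhood $\mathcal U$ of $\theta_0$ and a real-analytic map $\varphi:\mathcal U\to\Theta_{G'}$ with $\varphi(\theta_0)=\theta_0'$ and*

$$H'_S(\varphi(\theta))=H_S(\theta)\qquad\text{for all }\theta\in\mathcal U,\ S\subseteq V. \tag{B.1}$$

*Proof.* Fix $(G',t')$. The equations $H'_S(\theta')=H_S(\theta)$ define a real-analytic subset of $\Theta_G\times\Theta_{G'}$. Every such set is a countable union of analytic submanifolds (Bierstone and Milman [1988], Section 2). By Sard's theorem, the critical values of the projection from each submanifold to $\Theta_G$ form a null set. Let $\mathcal N$ be the union of these sets over all submanifolds and the countably many pairs $(G',t')$.

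If $\theta_0\notin\mathcal N$, the projection from a submanifold containing $(\theta_0,\theta_0')$ is a submersion at that point. It therefore has a local analytic section through the point. $\square$

**Lemma 2.** *Let $y_1,\dots,y_r$ be real-analytic functions on a connected open set $\mathcal U\subseteq\mathbb R^n$ with coordinates $\theta$. If they are linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,y,e^y)\ge n+r.$$

*Proof.* Let $F$ be the fraction field of the analytic functions on $\mathcal U$, with the partial derivatives as derivations. Its constants are $\mathbb R$. Let $s$ be the rank over $F$ of the Jacobian of $y$. Ax's theorem gives $\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge r+s$.

The kernel of the Jacobian has dimension $n-s$. Row reduction gives coordinates $\theta_{m_1},\dots,\theta_{m_{n-s}}$ and $F$-linear combinations $D_1,\dots,D_{n-s}$ of the partial derivatives such that $D_py=0$ and $D_p\theta_{m_q}=\delta_{pq}$. These derivations vanish on $\mathbb R(y,e^y)$. The selected coordinates are therefore algebraically independent over that field: applying a suitable $D_p$ to a relation of minimal degree would give a nonzero relation of smaller degree. Adding $n-s$ proves the claim. $\square$

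Given $\varphi$ as in Lemma 1, define $y_S(\theta)=\Lambda_S'(\varphi(\theta))-\Lambda_S(\theta)$.

**Lemma 3** (Freezing). *Let $\theta_*$ be any point of $\mathcal U$, and let $a=\varphi(\theta_*)-\theta_*$.*

*(a) For every nonempty $L$, the rational function $f_L'(\theta+a)-f_L(\theta)$ is constant in $\theta$.*

*(b) If integers $c_S$ satisfy $\sum_Sc_Sy_S\equiv0$ on $\mathcal U$, then $\prod_SH_S'(\theta+a)^{c_S}=\prod_SH_S(\theta)^{c_S}$ identically in $\theta$.*

*Proof.* Among the $y_S$, choose a basis $y=(y_1,\dots,y_r)$ of their $\mathbb Q$-span modulo constants. We allow $r=0$. Every $y_S$ is an affine function of $y$. By (4), there are real affine functions $A_L$ such that

$$f'_L(\varphi(\theta))-f_L(\theta)=A_L(y(\theta))\quad\text{on }\mathcal U. \tag{B.2}$$

The $f_L$ with $|L|\le2$ are the parameters themselves. Hence $\varphi(\theta)=\theta+A(y(\theta))$, where $A=(A_L)_{1\le|L|\le2}$. By (B.1),

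$$e^{y_S}=\frac{Q_S'(\theta+A(y))}{Q_S(\theta)}\in\mathbb R(\theta,y).$$

Thus $\mathbb R(\theta,y,e^y)=\mathbb R(\theta,y)$. With $n=\dim\Theta_G$, this field has $n+r$ generators, and its transcendence degree is at least $n+r$ by Lemma 2. So the functions $\theta,y$ are algebraically independent over $\mathbb R$.

Every polynomial identity between $\theta$ and $y(\theta)$ consequently holds with $y$ as a free variable. In particular, it holds with $y$ replaced by the constant $y(\theta_*)$, for which $A(y)=a$. The same applies to rational identities whose denominators do not vanish at $(\theta_*,y(\theta_*))$.

Applying this to (B.2) gives (a). For (b), apply it separately to

$$\sum_Sc_S\big[\Lambda_S'(\theta+A(y))-\Lambda_S(\theta)\big]=0\qquad\text{and}\qquad\prod_S\Big[\frac{Q_S'(\theta+A(y))}{Q_S(\theta)}\Big]^{c_S}=1,$$

and then use $H_S=e^{-\Lambda_S}Q_S$. $\square$

### B.2 Proof of Theorem 3

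Call an edge $i\to j$ *pendant* if $i$ has degree one and $j$ is a sink. Every other edge $i\to j$ lies on an open wedge: use another neighbor of $i$, or a child of $j$.

**Lemma 4.** *If $i\to j$ is pendant, then $\operatorname{Cov}(Y_i,Y_j)>0$.*

*Proof.* We have $X_j=\alpha_{ij}\circ X_i+Z$, where $Z$ is independent of $X_i$ and its thinning and has full support. Increasing the value of $X_i$ from $n$ to $n+1$ raises the conditional probability of $Y_j=1$ by $\alpha_{ij}P(X_j=t_j\mid X_i=n)>0$. Hence $P(Y_j=1\mid Y_i=1)>P(Y_j=1\mid Y_i=0)$. $\square$

Take $\theta_0\notin\mathcal N$, a competitor, and $\varphi$ from Lemma 1. Let $\theta_*$ and $a$ be as in Lemma 3. Write $a_i$ and $a_{ij}$ for the vertex and pair coordinates of $a$.

**No adjacency is lost.** If $i,j$ were adjacent in $G$ but not in $G'$, Lemma 3(a) with $L=\{i,j\}$ would say that $-w_{ij}$ is constant. This is false.

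**The open wedges agree.** Fix distinct $i,j,k$. Let $\eta=1$ if $i-j-k$ is an open wedge of $G$, and $\eta=0$ otherwise. Define $\eta'$ in the same way for $G'$. By (5),

$$f_{\{i,j,k\}}=\frac{\eta\rho}{\nu_j}+(\text{terms free of }\nu_j).$$

Here $\rho=w_{ij}w_{jk}$ for an unshielded open wedge. For a shielded open wedge, $\rho=w_{ij}w_{jk}(1+w_{ik}/\nu_l)$, where $l\in\{i,k\}$ is not the sink of the triangle. If $\eta=0$, put $\rho=1$. By Lemma 3(a),

$$\frac{\eta'\rho'(\theta+a)}{\nu_j+a_j}-\frac{\eta\rho(\theta)}{\nu_j}$$

does not depend on $\nu_j$. It tends to zero as $\nu_j\to\infty$, so it vanishes identically. Both $\rho(\theta)$ and $\rho'(\theta+a)$ are positive at $\theta_*$, and hence $\eta=\eta'$.

If $\eta=\eta'=1$, comparing poles and residues gives $a_j=0$ and $\rho'(\theta+a)=\rho(\theta)$. Letting $\nu_i,\nu_k\to\infty$ gives $(w_{ij}+a_{ij})(w_{jk}+a_{jk})=w_{ij}w_{jk}$. Therefore

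$$a_j=a_{ij}=a_{jk}=0\quad\text{on every open wedge }i-j-k. \tag{B.3}$$

**No adjacency is added.** Suppose $i\to j$ lies in $G'$ while $i,j$ are non-adjacent in $G$. The open wedges agree, so this edge lies on no open wedge of $G'$ and is pendant there. Since no adjacency is lost, $i$ is isolated in $G$. Then $Y_i$ and $Y_j$ are independent, which contradicts Lemma 4 for the competitor.

The skeletons and the open wedges agree, so $G\sim G'$. $\square$

### B.3 A Three-Way Interaction

For an integer $s\ge0$, let

$$p_s(m)=\sum_{n=0}^s\frac{m^n}{n!},\qquad h_s(m)=e^{-m}p_s(m),\qquad \ell_s=\frac{\dot h_s}{h_s}=-1+\frac{\dot p_s}{p_s},$$

where a dot denotes a derivative. The complex roots of $p_s$ are nonzero and simple, because $p_s(0)=1$ and $p_s-\dot p_s=m^s/s!$. Thus $\ell_s$ is a nonzero rational function with exactly $s$ poles.

Fix $\eta\in\{0,1\}$ and put $g_s(m)=\dot\ell_s(m)+\eta\ell_s(m)/m$. This function has exactly $s$ double poles. It vanishes identically only when $s=\eta=0$.

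Consider the polynomial

$$K=\nu_iz_i+\nu_jz_j+\nu_kz_k+uz_iz_j+vz_jz_k+\eta\frac{uv}{\nu_j}z_iz_jz_k. \tag{B.4}$$

Define $H_S$ and $Q_S$ from it by (3), which makes sense for coefficients of either sign. Put

$$R_t(\nu,u,v)=\frac{H_{ijk}H_iH_jH_k}{H_{ij}H_{ik}H_{jk}}.$$

**Lemma 5.** *(a) We have $R_t=1$ when $u=0$ or $v=0$, and*

$$\partial_u\partial_v\log R_t\big|_{u=v=0}=\ell_{t_i}(\nu_i)\,g_{t_j}(\nu_j)\,\ell_{t_k}(\nu_k).$$

*(b) Let $\eta=0$ and $t_j\ge1$. If $R_t\equiv1$ on the hyperplane $u=c$, or on the hyperplane $v=c$, then $c=0$.*

*Proof.* (a) If $u=0$, then $H_S=H_iH_{S\setminus\{i\}}$ whenever $i\in S$, so $R_t=1$. The case $v=0$ is symmetric.

The sum of the coefficients of $z^0,\dots,z^s$ in $z^ne^{m(z-1)}$ is $(1+\partial_m)^nh_s(m)$. Put $\beta_l=1+\ell_{t_l}(\nu_l)\mathbb 1\{l\in S\}$ and $\zeta=\dot\ell_{t_j}(\nu_j)\mathbb 1\{j\in S\}$. Modulo $u^2$ and $v^2$,

$$\frac{H_S}{\prod_{l\in S}h_{t_l}(\nu_l)}=e^{-u-v-\eta uv/\nu_j}\Big[1+u\beta_i\beta_j+v\beta_j\beta_k+uv\,\beta_i\beta_k\Big(\beta_j^2+\zeta+\frac{\eta\beta_j}{\nu_j}\Big)\Big].$$

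The coefficient of $uv$ in $\log H_S$ is therefore $\beta_i\beta_k\zeta+\eta(\beta_i\beta_j\beta_k-1)/\nu_j$. Summing over $S$ with signs $(-1)^{3-|S|}$ gives the formula.

(b) By symmetry, consider $u=c$. No monomial of $K$ contains all three variables, so the exponential factors in $R_t$ cancel. The hypothesis becomes the polynomial identity

$$Q_{ijk}Q_iQ_jQ_k=Q_{ij}Q_{ik}Q_{jk}\quad\text{at }u=c. \tag{B.5}$$

If $i\notin S$, then $Q_S$ is free of $\nu_i$. If $i\in S$, its degree in $\nu_i$ is at most $t_i$. The coefficient of $\nu_i^{t_i}$ is $1/t_i!$ times the value of $Q_S$ with $t_i$ replaced by zero. Comparing coefficients of $\nu_i^{2t_i}$, and then of $\nu_k^{2t_k}$, shows that (B.5) also holds with $t_i=t_k=0$.

For these thresholds, write $p=p_{t_j}$. Then $Q_S=1$ if $j\notin S$, and otherwise $Q_S=p(\nu_j+c\,\mathbb 1\{i\notin S\}+v\,\mathbb 1\{k\notin S\})$. Hence

$$p(\nu_j)\,p(\nu_j+c+v)=p(\nu_j+v)\,p(\nu_j+c).$$

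The leading coefficients in $v$ give $p(\nu_j)=p(\nu_j+c)$. A nonconstant polynomial has no nonzero period, so $c=0$. $\square$

### B.4 Proof of Theorem 4(a)

Keep the setting of Section B.2. By Theorem 3 and Proposition 1, we may take $G'=G$.

**Step 1: the form of the displacement.** By (B.3), $a_l$ can be nonzero only if $l$ is a sink or has degree at most one. Likewise, $a_{lm}$ can be nonzero only on a pendant edge. These parameters enter (2) linearly. For a sink $l$, the parameter $\nu_l$ occurs only in $\nu_lz_l$. If the only neighbor of $l$ is a child $m$, then $U_l$ occurs only in $\nu_lU_l=\nu_lz_l+w_{lm}z_lU_m$, and $U_m=z_m$ when the edge is pendant. Therefore

$$K_{\theta+a}=K_\theta+\sum_la_lz_l+\sum_{l\to m\text{ pendant}}a_{lm}z_lz_m \tag{B.6}$$

identically in $\theta$.

This holds for every base point $\theta_*\in\mathcal U$. So $f_L(\varphi(\theta))=f_L(\theta)$ on $\mathcal U$ whenever $|L|\ge3$. It follows from (3) that, for every triple,

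$$\sum_{S\subseteq\{i,j,k\}}(-1)^{3-|S|}y_S\equiv0. \tag{B.7}$$

Indeed, a set $L$ with $|L|\le2$ misses a vertex of the triple, and adding or removing that vertex from $S$ cancels the contributions of $L$ in pairs.

From now on take $\theta_*=\theta_0$, so that $a=\theta_0'-\theta_0$.

**Step 2: restriction to a wedge.** Let $i-j-k$ be a wedge, with $\eta=1$ if it is open and $\eta=0$ otherwise. Apply Lemma 3(b) to (B.7). The result is an identity in $\theta$, so we may set all edge weights to zero except $u=w_{ij}$ and $v=w_{jk}$.

With $z_l=1$ outside the wedge, $K_\theta$ becomes (B.4) up to an additive constant. The pair $i,k$ is either non-adjacent or part of a triangle, so $a_{ik}=0$. Put $b_l=a_l+\sum_{m\notin\{i,j,k\}}a_{lm}$ for $l\in\{i,j,k\}$. If $\eta=1$, no edge at $j$ is pendant, and thus $b_j=a_{ij}=a_{jk}=0$. For either value of $\eta$, equation (B.6) now shows that $K_{\theta+a}$ also has the form (B.4), with parameters $(\nu+b,\,u+a_{ij},\,v+a_{jk})$. Consequently,

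$$R_t(\nu,u,v)=R_{t'}(\nu+b,\;u+a_{ij},\;v+a_{jk}). \tag{B.8}$$

**Step 3: reading the thresholds.** Call the wedge *informative* if $\eta=1$, or $t_j\ge1$, or $t_j'\ge1$. We claim that an informative wedge satisfies

$$a_{ij}=a_{jk}=0,\qquad (t_i,t_j,t_k)=(t_i',t_j',t_k'). \tag{B.9}$$

For $\eta=1$, the first assertion is (B.3). If $\eta=0$ and $t_j'\ge1$, set $u=0$ in (B.8). Then $R_{t'}\equiv1$ on the hyperplane where its first edge weight is $a_{ij}$, and Lemma 5(b) gives $a_{ij}=0$. If $\eta=0$ and $t_j\ge1$, set $u=-a_{ij}$ and apply the same lemma to $R_t$. The argument for $a_{jk}$ is symmetric.

Now apply Lemma 5(a) to (B.8) at large positive $\nu$. This gives the identity of rational functions

$$\ell_{t_i}(\nu_i)\,g_{t_j}(\nu_j)\,\ell_{t_k}(\nu_k)=\ell_{t_i'}(\nu_i+b_i)\,g_{t_j'}(\nu_j+b_j)\,\ell_{t_k'}(\nu_k+b_k).$$

At least one side is nonzero, because the wedge is informative. Hence both are nonzero, and corresponding univariate factors are proportional. Counting the poles of the outer factors and the double poles of the middle factors proves (B.9).

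**Step 4: the vertices of $W$.** A vertex $j$ of degree at least two is the middle of a wedge. Either (B.9) applies, or $t_j=t_j'=0$. In both cases $t_j=t_j'$.

Let $i\in W$ have degree one. Its neighbor $j$ has degree at least two, and either $j$ is not a sink or $t_j\ge1$. So $i$ is an endpoint of an informative wedge with middle $j$. By (B.9), $t_i=t_i'$ and $a_{ij}=0$. Thus all thresholds in $W$ agree. Moreover, $a_{lm}=0$ for all $l,m\in W$, since every pendant edge has an endpoint of degree one.

For $l\in W$, put $\bar a_l=a_l+\sum_ma_{lm}$. By (B.6), the competitor's PGF of $\mathbf X_W$ is the true one multiplied by

$$\exp\Big\{\sum_{l\in W}\bar a_l(z_l-1)\Big\}.$$

If $\bar a_l\ne0$, one of the two marginal distributions at $l$ is obtained from the other by adding an independent $\mathrm{Pois}(|\bar a_l|)$ variable. This strictly lowers $P(X_l\le t_l)$. That is impossible, since the thresholds and the distributions of $Y_l$ agree. Hence every $\bar a_l$ vanishes, and the distributions of $\mathbf X_W$ coincide. If $W=V$, Proposition 1 gives $\theta_0'=\theta_0$. $\square$

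### B.5 Proof of Theorem 4(b)

Fix an integer $s\ge0$ with $s\ne t_i$. The function $h_s$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$. We construct a competitor on $G$ with $t_i'=s$, leaving all unmentioned parameters unchanged. In each case $X_i$ is Poisson in both models. Its mean must change, because $h_s(m)$ is strictly increasing in $s$ for $m>0$.

**Isolated vertex.** Choose $\nu_i'$ with $h_s(\nu_i')=h_{t_i}(\nu_i)$.

**Two-vertex component $\{i,j\}$.** Lemma 4 and full support give $H_iH_j<H_{ij}<\min(H_i,H_j)$. Set $t_i'=t_j'=s$, and choose $m_i,m_j$ with $h_s(m_i)=H_i$ and $h_s(m_j)=H_j$. The parameters $(\nu_i',\nu_j',w_{ij}')=(m_i-c,\,m_j-c,\,c)$ preserve both marginal probabilities.

At $c=0$ the counts are independent, so $H'_{ij}=H_iH_j$. At $c=\min(m_i,m_j)$ one count is almost surely at least the other, so $H_{ij}'=\min(H_i,H_j)$. Some intermediate $c$ therefore gives $H_{ij}'=H_{ij}$.

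**The only neighbor of $i$ is a sink $j$ with $t_j=0$.** By (2),

$$\Phi(\mathbf z)=\Phi(\mathbf z)\big|_{z_i=1}\,\exp\{(z_i-1)(\nu_i+w_{ij}z_j)\}.$$

For $i\in S$, the ratio $H_S/H_{S\setminus\{i\}}$ is thus $h_{t_i}(\nu_i)$ if $j\in S$, and $h_{t_i}(\nu_i+w_{ij})$ otherwise. Define $\nu_i',w_{ij}'>0$ and $\nu_j'$ by

$$h_s(\nu_i')=h_{t_i}(\nu_i),\qquad h_s(\nu_i'+w_{ij}')=h_{t_i}(\nu_i+w_{ij}),\qquad \nu_j'=\nu_j+w_{ij}-w_{ij}'.$$

This preserves both ratios and $\Phi|_{z_i=1}$, and hence every $H_S$. Since $w_{ij}'$ does not depend on $\nu_j$, the requirement $\nu_j'>0$ holds on a nonempty open set. $\square$

## C Proof of Proposition 2

Let $\theta\notin\mathcal N$, and let $H$ be the true vector of orthant probabilities. Let $\mathcal C_n$ be the compact set of vectors attainable at stage $n$, and let $n_0$ be the first index with $H\in\mathcal C_{n_0}$. The finitely many earlier sets are at positive distance from $H$. Hoeffding's inequality and the Borel–Cantelli lemma give $\|\hat H-H\|=o(N^{-1/3})$ almost surely. The algorithm therefore selects $n_0$ for all large $N$. That stage contains a competitor, so Theorems 3 and 4 give $\hat G\sim G$ and $\hat t_W=t_W$.

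Suppose $W=V$. Then the selected stage has the same map $\theta\mapsto H(\theta)$ as the true model, and $\theta$ is the only preimage of $H$. The minimizer satisfies $\|H(\hat\theta)-H\|\le2\|\hat H-H\|$, so compactness gives $\hat\theta\to\theta$.

The Jacobian of this map has full column rank somewhere. Otherwise the constant rank theorem would give fibers of positive dimension throughout an open set, contradicting Theorem 4(a). By analyticity, it has full column rank almost everywhere. At any such $\theta$, for some constant $C$ and all large $N$,

$$\|\hat\theta-\theta\|\le C\|H(\hat\theta)-H\|\le2C\|\hat H-H\|=O_P(N^{-1/2}).\qquad\square$$
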